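# An Optimal Quantum Algorithm for Well-Conditioned Semidefinite Programming via a Global Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study high-accuracy algorithms for well-conditioned semidefinite programs (SDPs) with $m$ constraints on $n\times n$ matrices. Huang, Jiang, Song, Tao and Zhang (2022) stated a quantum running time of $(mn^{1.5}+n^3)\cdot\mathrm{poly}(\kappa,\log(mn/\epsilon))$. We give a quantum algorithm with running time
$$\widetilde O\big(\mathrm{nnz}(\mathsf A)+\kappa_N^2n^\omega+\kappa_N^3\sqrt m\,n^2\big).$$
Here $\mathrm{nnz}(\mathsf A)\le mn^2$ counts the nonzero constraint entries, and $\kappa_N$ is the condition number of a single primal-dual Newton system. It is at most $\mathrm{poly}(\kappa)$ and, unlike $\kappa$, it can be taken independent of $\epsilon$ on generic instances. Under the earlier hypothesis, a high-accuracy dual solution alone takes time $\widetilde O(m^2\kappa^2)$.

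We prove matching quantum lower bounds of $\Omega(mn^2)$ and $\Omega(m^2)$. We also show that wherever our bounds are polynomially larger than the earlier one, the earlier one is unattainable.

## 1 Introduction

We consider the following problem.

**Definition 1.1 (Semidefinite programming).** Let $C,A_1,\dots,A_m$ be symmetric $n\times n$ matrices, with the $A_i$ linearly independent, and let $b\in\mathbb R^m$. Write $\mathsf AX=(\langle A_i,X\rangle)_i$ and $\mathsf A^*y=\sum_iy_iA_i$. The primal and dual programs are
$$\max\{\langle C,X\rangle:\mathsf AX=b,\ X\succeq0\},\qquad \min\{\langle b,y\rangle:\mathsf A^*y-C\succeq0\}.$$
In this paper they always have a common value $\mathrm{OPT}$.

- A *primal $\epsilon$-solution* is an $X\succeq0$ with $\|\mathsf AX-b\|\le\epsilon$ and $\langle C,X\rangle\ge\mathrm{OPT}-\epsilon$.
- A *dual $\epsilon$-solution* is a $y$ with $\mathsf A^*y-C\succeq-\epsilon I$ and $\langle b,y\rangle\le\mathrm{OPT}+\epsilon$.

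A dense instance has size $mn^2$. Up to $n^{o(1)}$ and logarithmic factors, the fastest solvers for arbitrary instances are the following, where $\omega\le9/4$ [Ope26] is the matrix multiplication exponent.

- Jiang, Kathuria, Lee, Padmanabhan and Song [JKL+20] take time $\sqrt n(mn^2+m^\omega+n^\omega)$.
- Huang, Jiang, Song, Tao and Zhang [HJS+22a] take time $m^\omega+m^{9/4}$ for $m=\Omega(n^2)$.
- Song and Zhang [SZ26a, SZ26b] take time $n^\omega+n^2m^{3/2}$ for $m\le n$, and $n^{3.25}$ for $m=\Theta(n)$.

For quantum computers, [HJS+22b, Theorems 1.2 and 8.5] states the bound
$$(mn^{1.5}+n^3)\cdot\mathrm{poly}(\kappa,\log(mn/\epsilon))\tag{1}$$
for both kinds of solution. Here $\kappa$ bounds the condition numbers of $\mathsf A$, of the slack $S$, and of the Hessian $H=\mathsf A(S^{-1}\otimes S^{-1})\mathsf A^*$. Their algorithm runs until the duality gap is about $\epsilon^2$. As in their Appendix A, we measure these numbers on the central path of the input. We call an instance *$\kappa$-conditioned* if all three stay at most $\kappa$ down to gap $\epsilon^2$. We ask:

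> *What is the optimal running time on well-conditioned SDPs, and how little conditioning does it need?*

Our main result needs a bound at one point only, which may be the optimum. The parameter $\kappa_N$ is defined in Definition 5.1.

**Theorem 1.2 (Main result; informal version of Theorem 8.2).** *Suppose the primal-dual Newton system has condition number at most $\kappa_N$ at the optimum, or at one central point with gap at most $\epsilon/2$. A quantum algorithm outputs classical primal and dual $\epsilon$-solutions in time*
$$\widetilde O\big(\mathrm{nnz}(\mathsf A)+\kappa_N^2n^\omega+\kappa_N^3\sqrt m\,n^2\big).$$
*A deterministic classical algorithm does so in time $\widetilde O(\kappa_N^2(\mathrm{nnz}(\mathsf A)+n^\omega))$. On every $\kappa$-conditioned instance one can take $\kappa_N=8\kappa^3$.*

In the quantum bound, no power of $\kappa_N$ multiplies the input size. The terms that do carry $\kappa_N$ are smaller than $mn^{1.5}+n^3$ by a factor $\Omega(n^{1/4})$ for every $m$.

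**Theorem 1.3 (Dual solutions; informal version of Theorem 8.3).** *Consider a $\kappa$-conditioned instance stored in QRAM, with $\epsilon\le\min\{1,\|b\|/\|\mathsf A\|\}/(10\kappa^2)$. A dual $\epsilon$-solution can be found in time $\widetilde O(m^2\kappa^2)$.*

**Theorem 1.4 (Lower bounds; informal version of Theorem 9.1).** *Let $m\le n^2/16$ and $\epsilon=n^{-20}$. Instances with $\kappa_N=O(1)$ need $\Omega(mn^2)$ quantum queries. Even on $O(1)$-conditioned instances, a dual solution needs $\Omega(m^2)$ queries, and a primal solution needs $\widetilde\Omega(mn^2)$ queries if $m\ge2n$.*

The comparison with (1) has a threshold at $m=n$ for primal solutions and at $m=n^{1.5}$ for dual solutions. Below the threshold we improve (1) polynomially. Above it our bounds for dense inputs are larger than (1), but there (1) is false and ours are optimal.

Our bounds still depend on a condition number, and we do not claim that its exponents are optimal.

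## 2 Barriers for existing quantum algorithms

**Condition number: of which matrix?** A central point satisfies $XS=\mu I$, so
$$\kappa(S)=\frac{\|X\|\|S\|}{\mu}\ \ge\ \frac{\|b\|}{\|\mathsf A\|}\cdot\frac{\mathrm{dist}_F(C,\mathrm{range}\,\mathsf A^*)}{n\mu}.$$
Thus $\kappa(S)$ grows like the inverse of the gap $n\mu$, unless $b=0$ or the primal objective is constant on the feasible set. A running time polynomial in $\kappa(S)$ is therefore polynomial in $1/\epsilon$ on almost every instance.

**Residuals: relative or absolute error?** The barrier gradient $\eta b-\mathsf AS^{-1}$ is a difference of two vectors that agree on the central path. The proof of [HJS+22b, Lemma 8.2] treats $\eta b$ as negligible when it bounds the relative error of the gradient. This step fails near the path. Theorem 1.4 shows that no repair can keep the bound (1).

**Number of iterations.** Short-step methods take $\sqrt n$ steps to halve the gap, however well conditioned the instance is.

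## 3 Related work

| Reference | Hypothesis | $m=\sqrt n$ | $m=n$ | $m=n^{1.5}$ | $m=\Theta(n^2)$ |
|---|---|---|---|---|---|
| Best classical; see [SZ26b] | none | 2.75 | 3.25 | 3.875 | 4.5 |
| [HJS+22b], as stated | $\kappa$ | 3 | 3 | 3 † | 3.5 †‡ |
| Theorem 1.2 | $\kappa_N$ | 2.5 | 3 | 3.5 | 4 |
| Theorem 1.3 (dual only) | $\kappa$ | 1 | 2 | 3 | 4 |

*Table 1. Exponents of $n$ for dense inputs and polylogarithmic condition numbers. Theorem 1.4 rules out † for primal output and ‡ for dual output. The last two rows are optimal.*

Quantum solvers based on multiplicative weights [AGGW17, AG19] depend polynomially on $1/\epsilon$. Quantum interior point methods [KP20, ANTZ21] reach logarithmic dependence through iterative refinement [MAST23]. For $m=\Theta(n^2)$ this costs $n^{3.5}\mathrm{poly}(\kappa)$ QRAM accesses and $n^{4.5}$ arithmetic operations. For linear programs, [MWS+25] gives a method that scales with the input size, and [AG23] gives speedups for tall instances without condition numbers.

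The Newton operator we use is due to Alizadeh, Haeberly and Overton. It is nonsingular at a strictly complementary, primal and dual nondegenerate optimum [AHO98], and these properties are generic [AHO97]. Nayakkankuppam and Overton [NO99] derived local perturbation bounds from it. Splitting methods for SDP are known to converge linearly near a strictly complementary solution [KJY25, Jia26, DLY26]. Our rate is global and explicit, and does not depend on the dimension.

Several tools are borrowed.

- The variable $Z=X-S$ is that of Douglas–Rachford splitting. Formula (2) below is the Chen–Harker–Kanzow–Smale smoothing.
- Our step is in the style of projection methods for monotone problems [ST96].
- Recomputing exact residuals between low-precision quantum stages is iterative refinement, as in [MAST23].
- The dyadic bookkeeping in Lemma 8.1 is the binary counter technique, used for example in [DNPR10].
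- Theorem 1.3 applies the known analysis of noisy Kaczmarz iteration [Nee10, ZF13].
- The lower bounds adapt Shi's influence argument [Shi00]. They compress Gram matrices by dimension reduction, as in [AK17].

## 4 Our technique

We fix the final value $\mu\ge0$ of the path parameter from the start. The iterates keep $XS=\mu I$ exactly, and only the linear equations are violated. The method is first order: the Newton operator appears only in the analysis.

### 4.1 Main steps of one iteration

The state is a pair $w=(Z,y)$ with $Z$ symmetric. It lies in $\mathcal B=\{(Z,y):\|Z\|\le1\}$.

**Step 1: recover $X$ and $S$.** Set $v(w)=(X,y,S)$, where
$$X=\tfrac12\big(\sqrt{Z^2+4\mu I}+Z\big),\qquad S=\tfrac12\big(\sqrt{Z^2+4\mu I}-Z\big).\tag{2}$$

**Step 2: form the direction.** Define
$$p=\mathsf AX-b,\quad D=\mathsf A^*y-S-C,\quad U=D+\mathsf A^*p,\quad F(w)=(U,\ \mathsf AU-p).\tag{3}$$
The direction $F$ is an affine function of $v$. Let $\mathcal M$ be its linear part, obtained by setting $b=0$ and $C=0$.

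**Step 3: move and clip.** Set $w^+=\Pi(w-F(w)/8)$. Here $\Pi$ is the Euclidean projection onto $\mathcal B$, which clips the eigenvalues of $Z$ to $[-1,1]$.

For an integer $t\ge1$, let $t'$ be $t$ with its lowest nonzero binary digit erased.

> **Algorithm 1.** Input: an instance, $\mu$, an integer $K$, a radius $\rho$, a tolerance $\delta'$.
>
> Set $T=256K^2$, $\ell=\lceil\log_2T\rceil$ and $w_0=(0,0)$. While $\rho>\delta'$, run the following *epoch*.
>
> 1. Compute $\widetilde F_0=F(w_0)$ classically.
> 2. For $t=0,\dots,T-1$:
>    - Compute $v_t=v(w_t)$.
>    - If $t\ge1$, estimate $\mathcal M(v_t-v_{t'})$ quantumly to error $\rho/(2T\ell)$, and add the estimate to $\widetilde F_{t'}$ to get $\widetilde F_t$.
>    - Set $w_{t+1}=\Pi(w_t-\widetilde F_t/8)$.
> 3. Set $w_0\leftarrow w_T$ and $\rho\leftarrow\rho/2$.
>
> Return $v(w_0)$.

### 4.2 Overcoming the barriers

**Condition number and iterations.** A Newton operator normally controls the error only in a small Frobenius ball. Lemma 6.1 bounds the nonlinear remainder by a quantity that each step also removes from the squared distance to the solution. The bound needs only spectral norms, which clipping controls. As a result $O(\kappa_N^2)$ steps halve the distance from any starting point in $\mathcal B$.

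**Residuals.** One classical pass per epoch handles the cancellation. The quantum computer only multiplies $\mathsf A$ and $\mathsf A^*$ by short vectors. Its cost is proportional to the length of the trajectory divided by the allowed error, and this ratio does not depend on $\epsilon$.

## 5 Preliminary

We write $\|\cdot\|$ for the operator norm of a matrix or linear map, and $\|\cdot\|_F$ for the Frobenius norm. Vectors and tuples such as $w$ and $v$ carry the Euclidean norm, with matrix components measured in the Frobenius norm. We write $U\circ V=(UV+VU)/2$.

For $\mu\ge0$, a *$\mu$-pair* consists of $X,S\succeq0$ with $XS=\mu I$. Such matrices commute, so $X^{1/2}S^{1/2}=\sqrt\mu I$ and $(X+S)^2=(X-S)^2+4\mu I$. Hence (2) is a bijection from symmetric matrices to $\mu$-pairs, with inverse $Z=X-S$.

A *$\mu$-center* is a triple $v_*=(X_*,y_*,S_*)$ such that $(X_*,S_*)$ is a $\mu$-pair, $\mathsf AX_*=b$, and $\mathsf A^*y_*-S_*=C$. Its duality gap is $n\mu$. The $0$-centers are the optimal solutions. The *Newton operator* at $v_*$ is
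$$\mathcal J(U,u,V)=\big(\mathsf AU,\ \ \mathsf A^*u-V,\ \ U\circ S_*+X_*\circ V\big).$$

**Definition 5.1 (Newton condition number).** Suppose $X_*,S_*\ne0$. Let $\mathcal N$ be $\mathcal J$ with each of $\mathsf A,X_*,S_*$ divided by its operator norm. Then $\kappa_N=\|\mathcal N^{-1}\|$.

Since $1\le\|\mathcal N\|\le2$, this is the condition number of $\mathcal N$ up to a factor of two. Lemma A.1 shows that $\kappa_N\le8\kappa(\mathsf A)^2\kappa(S_*)$ whenever $\mu>0$.

**Cost model.** We count arithmetic operations, quantum gates and QRAM operations. In our bounds, $\omega$ is any constant such that matrices can be multiplied in $O(n^\omega)$ operations. The notation $\widetilde O$ hides factors polylogarithmic in the dimensions, condition numbers, input magnitudes and inverse error parameters.

Formula (2) needs one positive semidefinite square root. So does each term of the clipping map $Z\mapsto\frac12(|Z+I|-|Z-I|)$. Heron's iteration $Y\leftarrow\frac12(Y+Y^{-1}M)$, started at $cI\succeq\sqrt M$, at least halves its error at each step. Any inverse-polynomial accuracy therefore costs $\widetilde O(n^\omega)$. We treat these roots as exact; the proof of Lemma 8.1 leaves room for their error.

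## 6 A robust contraction step

**Lemma 6.1 (Two pairs).** *Let $(X,S)$ and $(X',S')$ be $\mu$-pairs. Put $\Delta X=X-X'$, $\Delta S=S-S'$ and $G=-\langle\Delta X,\Delta S\rangle$. Then $G\ge0$ and*
$$\|\Delta X\circ S'+X'\circ\Delta S\|_F\le\Big(\sqrt{\|X\|\|S'\|}+\sqrt{\|S\|\|X'\|}\Big)\sqrt G.$$
*Moreover, $\|v(w)-v(w')\|\le\|w-w'\|$ for all $w,w'$.*

*Proof.* Let $W=X^{1/2}S'^{1/2}-S^{1/2}X'^{1/2}$. Using $X^{1/2}S^{1/2}=X'^{1/2}S'^{1/2}=\sqrt\mu I$, we get
$$\|W\|_F^2=\langle X,S'\rangle+\langle S,X'\rangle-2n\mu=G$$
and
$$X^{1/2}WS'^{1/2}=XS'-\mu I=\Delta X\,S',\qquad S^{1/2}WX'^{1/2}=\mu I-SX'=-\Delta S\,X'.$$
Symmetrizing does not increase the Frobenius norm, so the inequality follows. The last claim holds because $\|\Delta X-\Delta S\|_F^2=\|\Delta X\|_F^2+\|\Delta S\|_F^2+2G$. ∎

Call an instance *$K$-normalized*, for an integer $K\ge1$, if it has a $\mu$-center with
$$\|\mathsf A\|,\ \|X_*\|,\ \|S_*\|\le1\qquad\text{and}\qquad\|\mathcal J^{-1}\|\le K.$$
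Assume this for the rest of the section. Then $\mu\le1$, and $w_*=(X_*-S_*,y_*)$ lies in $\mathcal B$.

For $v=v(w)$, write $v-v_*=(\Delta X,\Delta y,\Delta S)$, $G=-\langle\Delta X,\Delta S\rangle$ and $r^2=\|p\|^2+\|D\|_F^2$. Since $p=\mathsf A\Delta X$ and $D=\mathsf A^*\Delta y-\Delta S$, we have
$$G=\langle D,\Delta X\rangle-\langle p,\Delta y\rangle.\tag{4}$$

**Lemma 6.2 (Global error bound).** *If $\|X\|,\|S\|\le M$, then*
$$\|v-v_*\|^2\le K^2(r^2+4MG)\qquad\text{and}\qquad\|v-v_*\|\le(K+4MK^2)\,r.$$

*Proof.* We have $\mathcal J(v-v_*)=(p,\ D,\ \Delta X\circ S_*+X_*\circ\Delta S)$. By Lemma 6.1 the last component has squared norm at most $4MG$. This gives the first bound.

By (4), $G\le r\|v-v_*\|$. The second bound follows because $x^2\le a^2+cx$ implies $x\le a+c$ for $a,c\ge0$. ∎

**Lemma 6.3 (One step).** *For every $w\in\mathcal B$,*
$$\|w^+-w_*\|^2\le\Big(1-\frac1{64K^2}\Big)\|w-w_*\|^2-\frac12\|w^+-w\|^2.$$

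*Proof.* We have $w-w_*=(\Delta X-\Delta S,\Delta y)$ and $\Delta X-\Delta S+\mathsf A^*\Delta y=\Delta X+D$. Hence, by (3) and (4),
$$\begin{aligned}\langle F(w),w-w_*\rangle&=\langle U,\Delta X+D\rangle-\langle p,\Delta y\rangle\\&=G+\|p\|^2+\|D\|_F^2+\langle\mathsf A^*p,D\rangle\ \ge\ G+\tfrac12r^2.\end{aligned}$$
Both $U$ and $\mathsf AU-p=\mathsf AD-(I-\mathsf A\mathsf A^*)p$ have norm at most $\|p\|+\|D\|_F$. So $\|F(w)\|^2\le4r^2$. The projection $\Pi$ is nonexpansive and fixes $w_*$, which gives
$$\begin{aligned}\|w^+-w_*\|^2&\le\|w-w_*\|^2-\tfrac14\big(G+\tfrac12r^2\big)+\tfrac1{16}r^2\\&=\|w-w_*\|^2-\tfrac1{32}(r^2+8G)-\tfrac1{32}r^2.\end{aligned}$$
Since $\|Z\|\le1$ and $\mu\le1$, formula (2) gives $\|X\|,\|S\|\le2$. Lemma 6.2 then yields
$$\|w-w_*\|^2\le2\|v-v_*\|^2\le2K^2(r^2+8G).$$
Finally, $\|w^+-w\|^2\le\|F(w)\|^2/64\le r^2/16$. ∎

**Lemma 6.4 (One epoch, with errors).** *Let $T=256K^2$. Suppose $w_0,\dots,w_T\in\mathcal B$ satisfy $\|w_0-w_*\|\le\rho$ and $\|w_{t+1}-w_t^+\|\le\rho/(8T)$. Then*
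$$\|w_T-w_*\|\le\rho/2\qquad\text{and}\qquad\sum_{t<T}\|w_{t+1}-w_t\|\le48K\rho.$$

*Proof.* Put $d_t=\|w_t-w_*\|$ and $\xi=\rho/(8T)$. Lemma 6.3 gives $d_{t+1}\le(1-\frac1{64K^2})^{1/2}d_t+\xi$. Therefore $d_t\le9\rho/8$ for all $t$, and $d_T\le e^{-2}\rho+\rho/8\le\rho/2$.

The same lemma gives
$$\tfrac12\|w_t^+-w_t\|^2\le d_t^2-\|w_t^+-w_*\|^2\le d_t^2-d_{t+1}^2+2\xi d_{t+1}.$$
Summing over $t$ yields $\sum_t\|w_t^+-w_t\|^2\le4\rho^2$. By Cauchy–Schwarz the total length is at most $2\rho\sqrt T+\rho/8\le48K\rho$. ∎

## 7 Quantum preliminaries

A QRAM is a classically written memory that can be read in superposition at cost $\widetilde O(1)$. We use two standard tools.

**Fact 7.1 ([KP17]).** *A vector $x$ with $s$ nonzero entries can be stored in $\widetilde O(s)$ time, as a tree holding its signs and partial sums of squares. Afterwards one can prepare the state $x/\|x\|$, or sample $i$ with probability $x_i^2/\|x\|^2$, in time $\widetilde O(1)$.*

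A matrix is stored through its rows and its vector of row norms.

**Fact 7.2 (Amplitude estimation [BHMT02], applied to the Hadamard test).** *Given circuits that prepare two real unit vectors, one can estimate their inner product to error $1/k$, with failure probability $\beta$, using $O(k\log(1/\beta))$ controlled calls to the circuits and their inverses.*

**Lemma 7.3 (Products).** *Suppose $\|\mathsf A\|\le1$, and the rows and columns of $\mathsf A\in\mathbb R^{m\times n^2}$ are stored as in Fact 7.1. Given a classical $v$ and $\xi>0$, one can compute $\mathcal Mv$ to Euclidean error $\xi$, with high probability, in time $\widetilde O(\sqrt m\,n^2(1+\|v\|/\xi))$.*

*Proof.* Let $B$ be $\mathsf A$ or $\mathsf A^*$. It has at most $n^2$ rows and columns, and $\|B\|_F\le\sqrt m$. To estimate $Bx$, store $x$ and apply Fact 7.2 to $x$ and each nonzero row $B_i$. Coordinate $i$ has error at most $\|B_i\|\|x\|/k$, so the total error is at most $\sqrt m\|x\|/k$. Error $\xi/5$ thus costs $\widetilde O(n^2+\sqrt m\,n^2\|x\|/\xi)$.

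For $v=(X,y,S)$, estimate in turn $p=\mathsf AX$, $U=\mathsf A^*(y+p)-S$ and $\mathsf AU-p$. The accumulated errors are at most $\xi/5$, $2\xi/5$ and $4\xi/5$, so the output error is less than $\xi$. Each vector that is multiplied has norm $O(\|v\|+\xi)$. ∎

## 8 Quantum SDP solver

Section 8.1 bounds the cost of an epoch. Section 8.2 removes the normalization and proves the main theorem. Section 8.3 treats dual solutions.

### 8.1 Direction

**Lemma 8.1 (Cost per epoch).** *On a $K$-normalized instance, an epoch of Algorithm 1 that starts with $\|w_0-w_*\|\le\rho$ ends with $\|w_T-w_*\|\le\rho/2$ and takes time*
$$\widetilde O\big(\mathrm{nnz}(\mathsf A)+K^2n^\omega+K^3\sqrt m\,n^2\big),$$
*with high probability.*

*Proof.* Condition on the success of all quantum estimates. For $t<T$, the chain $t,t',t'',\dots$ reaches $0$ within $\ell$ steps. The exact increments along it telescope to $F(w_t)-F(w_0)$. Hence $\|\widetilde F_t-F(w_t)\|\le\rho/(2T)$, and so $\|w_{t+1}-w_t^+\|\le\rho/(16T)$. This is half the error that Lemma 6.4 allows, and the distance bound follows.

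Fix $j<\ell$. The intervals $(t',t]$ with $t-t'=2^j$ are disjoint. By Lemmas 6.1 and 6.4,
$$\sum_{1\le t<T}\|v_t-v_{t'}\|\le\ell\sum_{t<T}\|w_{t+1}-w_t\|\le48K\ell\rho.$$
By Lemma 7.3 with $\xi=\rho/(2T\ell)$, all the estimates together cost $\widetilde O(\sqrt m\,n^2\cdot KT)$. The square roots cost $\widetilde O(Tn^\omega)$, and $\widetilde F_0$ costs $O(\mathrm{nnz}(\mathsf A)+n^2)$. ∎

### 8.2 Combine

**Theorem 8.2 (Quantum SDP solver).** *Let $\mu\ge0$, $\bar\kappa\ge1$, $R\ge2$ and $\delta\in(0,1)$ be given. Suppose the SDP has a $\mu$-center with*
$$\kappa_N\le\bar\kappa,\qquad\|\mathsf A\|,\|X_*\|,\|S_*\|\in[1/R,R],\qquad\|y_*\|\le R.$$
*With probability at least $1-\delta$, a quantum algorithm outputs classical $X\succeq0$ and $y$ with $\|X-X_*\|_F\le\delta$ and $\|y-y_*\|\le\delta$, in time*
$$\widetilde O\big(\mathrm{nnz}(\mathsf A)+\bar\kappa^2n^\omega+\bar\kappa^3\sqrt m\,n^2\big).$$
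*A deterministic classical algorithm does so in time $\widetilde O(\bar\kappa^2(\mathrm{nnz}(\mathsf A)+n^\omega))$. If $n\mu\le\epsilon/2$ and $\delta\le\epsilon/(4R^2\sqrt n)$, the outputs are primal and dual $\epsilon$-solutions.*

*Proof.* Storing the rows and columns of $\mathsf A$ takes time $\widetilde O(\mathrm{nnz}(\mathsf A)+n^2)$.

*Scaling.* For powers of two $\alpha_A,\alpha_X,\alpha_S\in[1/R,2R]$, consider the data
$$\mathsf A/\alpha_A,\qquad b/(\alpha_A\alpha_X),\qquad C/\alpha_S,\qquad\mu/(\alpha_X\alpha_S).$$
Its center is $(X_*/\alpha_X,\ \alpha_Ay_*/\alpha_S,\ S_*/\alpha_S)$. For one of these $O(\log^3R)$ choices, the numbers $a=\|\mathsf A\|/\alpha_A$, $x=\|X_*\|/\alpha_X$ and $s=\|S_*\|/\alpha_S$ all lie in $(1/2,1]$. Call this choice *correct*.

If the Newton operator of the correct scaling maps $(U,u,V)$ to $(p,D,E)$, then
$$\mathcal N(sU,\ axu,\ xV)=\big((s/a)p,\ xD,\ E\big).$$
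So its inverse has norm at most $8\kappa_N$. The correct scaling is thus $K$-normalized with $K=\lceil8\bar\kappa\rceil$. It also has $\|w_*\|\le\rho:=\sqrt n+2R^3$.

*Running.* Run Algorithm 1 for every choice, with a tolerance $\delta'$ fixed below. Each run has $O(\log(\rho/\delta'))$ epochs. Abort a run if an epoch exceeds the time bound of Lemma 8.1. With high probability the correct run finishes within distance $\delta'$ of its center.

*Selecting.* Undo the scalings, so that each finished run gives a $\mu$-pair and a vector $y$. Discard those in which $\|X\|_F$ or $\|S\|_F$ exceeds $2R\sqrt n$. Among the rest, return the one with the smallest residual $r$, computed classically.

The correct run survives and has residual at most $\delta'\,\mathrm{poly}(R)$, so the returned one does too. Apply the second bound of Lemma 6.2 to the returned triple, in the correct scaling. Its distance from $v_*$ is at most $\delta'\,\mathrm{poly}(n,R,\bar\kappa)$. Hence $\delta'=\delta/\mathrm{poly}(n,R,\bar\kappa)$ suffices.

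The classical algorithm computes every $F(w_t)$ exactly. The last claim follows from $\|b\|\le R^2\sqrt n$, $\|C\|_F\le2R^2\sqrt n$, and the gap $n\mu$ of the center. ∎

### 8.3 Dual solutions

When the slack itself is well conditioned, the dual is nearly a linear system, and most of the input need not be read.

**Theorem 8.3.** *Let the input be stored in QRAM, with $b\ne0$, and let $\kappa,g,R$ be given. Suppose some $\mu$-center has $0<n\mu\le g$ and $\|y_*\|\le R$, and that $\kappa(\mathsf A),\kappa(S_*)\le\kappa$. In time $\widetilde O(m^2\kappa^2)$, using only classical reads, one finds with high probability a dual $\epsilon$-solution for*
$$\epsilon=10\kappa^2g\max\{1,\|\mathsf A\|/\|b\|\}.$$

*Proof.* Let $\sigma$ be the least singular value of $\mathsf A$. We have $\|X_*\|_F\|S_*\|_F\le n\mu\kappa$ and $\|b\|\le\|\mathsf A\|\|X_*\|_F$. Therefore
$$\|S_*\|_F/\sigma\le\zeta:=\kappa^2g/\|b\|.$$

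For $e\in[n]^2$, let $a_e\in\mathbb R^m$ be the corresponding column of $\mathsf A$. Sampling a row and then an entry by Fact 7.1 produces $e$ with probability $\|a_e\|^2/\|\mathsf A\|_F^2$. Starting at $y=0$, repeat the update
$$y\leftarrow y-\frac{\langle a_e,y\rangle-C_e}{\|a_e\|^2}\,a_e,$$
which costs $\widetilde O(m)$. It replaces $h=y-y_*$ by its projection onto $a_e^\perp$, minus $(S_*)_ea_e/\|a_e\|^2$. These two parts are orthogonal, so
$$\mathbb E\|h^{\rm new}\|^2\le\Big(1-\frac{\sigma^2}{\|\mathsf A\|_F^2}\Big)\|h\|^2+\frac{\|S_*\|_F^2}{\|\mathsf A\|_F^2}.$$
Since $\|\mathsf A\|_F^2\le m\kappa^2\sigma^2$, after $O(m\kappa^2\log(2+R/\zeta))$ updates we have $\mathbb E\|h\|^2\le2\zeta^2$. Then $\|h\|\le3\zeta$ with probability at least $7/9$.

Repeat logarithmically many times, and return a result that lies within $6\zeta$ of more than half of the results. With high probability it is within $9\zeta$ of $y_*$. Then $\langle b,y\rangle\le\mathrm{OPT}+g+9\kappa^2g$ and $\mathsf A^*y-C\succeq-9\zeta\|\mathsf A\|I$. ∎

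Theorem 1.3 follows by taking $g$ to be the square of the target accuracy.

## 9 Quantum lower bounds

**Theorem 9.1.** *Let $n$ be large, $3\le m\le n^2/16$ and $\epsilon\le n^{-20}$. Consider quantum algorithms that query an input stored in QRAM and succeed with probability $2/3$.*

1. *If $m\ge2n$, a primal $\epsilon$-solution needs $\Omega(mn^2/\log^4n)$ queries, even if $\kappa(\mathsf A),\kappa(S),\kappa(H)=O(1)$ on the whole central path.*
2. *Under the same conditioning promise, a dual $\epsilon$-solution needs $\Omega(m^2)$ queries.*
3. *If $\kappa_N=O(1)$ at the optimum, a dual $\epsilon$-solution needs $\Omega(mn^2)$ queries.*

In each construction a hidden string $x\in\{\pm1\}^N$ determines only the signs of entries of $\mathsf A$. Norms and partial sums of absolute powers do not depend on $x$. So each QRAM query can be simulated by two queries to $x$.

### 9.1 Two tools

Let $x^e$ denote $x$ with bit $e$ flipped.

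**Lemma 9.2 (Sensitive outputs).** *Suppose each output $o$ has a set $I(o)$ of $s$ positions such that, for $e\in I(o)$, the output $o$ is never valid for both $x$ and $x^e$. Then finding a valid output with probability $2/3$ needs at least $s/100$ queries.*

*Proof.* After $q$ queries the final state $\psi_x$ is a multilinear polynomial of degree at most $q$ in $x$ [BBC+01]. For uniform $x$, Parseval's identity gives
$$\sum_e\mathbb E\|\psi_x-\psi_{x^e}\|^2\le4q.$$
Let $P_{x,e}$ project onto the outputs $o$ that are valid for $x$ and have $e\in I(o)$. Then $\sum_e\mathbb E\|P_{x,e}\psi_x\|^2\ge2s/3$. On the other hand,
$$\sum_e\mathbb E\|P_{x,e}\psi_{x^e}\|^2=\sum_e\mathbb E\|P_{x^e,e}\psi_x\|^2\le s/3,$$
because each output counted in the last sum is invalid for $x$ and is counted at most $s$ times. The triangle inequality gives $2\sqrt q\ge\sqrt{2s/3}-\sqrt{s/3}$. ∎

The next lemma forces a primal solution to be dense.

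**Lemma 9.3.** *For large $n$ there is a symmetric matrix $Q$, with zero diagonal, other entries $\pm1$, and $\|Q\|\le3\sqrt n$, that has the following property. Every $Y\succeq0$ with diagonal entries at most $1$ and $\langle Q,Y\rangle\ge n^{3/2}/30$ has $\Omega(n^2/\log^4n)$ entries of absolute value greater than $1/n$.*

*Proof.* Choose the signs at random. Then $\|Q\|\le3\sqrt n$ with probability $1-o(1)$ [FK81].

Let $Y\succeq0$ have diagonal at most $1$ and exactly $s$ entries of absolute value greater than $1/n$. It is the Gram matrix of $n$ vectors in the unit ball. Fix $0\le k\le L=\lfloor\log_2n\rfloor$. By the Johnson–Lindenstrauss lemma, there are vectors in dimension $O(4^k\log n)$ whose Gram matrix is entrywise within $2^{-k-1}$ of $Y$. Round their coordinates to multiples of $n^{-4}$. The new Gram matrix is entrywise within $2^{-k}$ of $Y$. Set its entries of absolute value at most $2\cdot2^{-k}$ to zero, and call the result $Y_k$. Then:

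- $Y_k$ is entrywise within $3\cdot2^{-k}$ of $Y$, and $Y_0=0$.
- $Y_k$ is supported on the $s$ large entries of $Y$, since $2^{-k}\ge1/n$.
- $Y_k$ lies in a set of $\exp(O(4^kn\log^2n))$ matrices that does not depend on $Y$.

For a fixed symmetric $E$, Hoeffding's inequality gives $\Pr[\langle Q,E\rangle>\lambda\|E\|_F]\le e^{-\lambda^2/4}$. Take a union bound over all $k$ and all possible differences $Y_k-Y_{k-1}$. With probability $1-o(1)$, for all $Y$ and $k$,
$$\langle Q,Y_k-Y_{k-1}\rangle\le O(2^k\sqrt n\log n)\cdot9\cdot2^{-k}\sqrt s=O(\sqrt{sn}\log n).$$
Also $\langle Q,Y-Y_L\rangle\le6n$. Summing gives $\langle Q,Y\rangle\le O(\sqrt{sn}\log^2n)+6n$, which proves the claim. ∎

### 9.2 Proof of Theorem 9.1

Put $\gamma=n^{-8}$. For a pair $e=\{j,l\}$ with $j\ne l$, let $B_e=(e_je_l^\top+e_le_j^\top)/\sqrt2$. Fix distinct pairs $f_1,\dots,f_m$.

**Part 1.** Take $Q$ from Lemma 9.3. The constraint matrices are the $n$ matrices $e_je_j^\top$, the matrix $Q/\|Q\|_F$, and
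$$A_i=B_{f_i}+\gamma\sum_{e\ne f_i}x_{i,e}B_e\qquad(1\le i\le m-n-1).$$
Let $\mathsf A_0$ be this operator with $\gamma=0$. Its rows are orthonormal, except that $Q/\|Q\|_F$ has a projection of norm at most $1/2$ onto the span of the others. So $\mathsf A_0\mathsf A_0^*$ has spectrum in $[1/2,3/2]$. Also $\|\mathsf A-\mathsf A_0\|\le\gamma n^2$.

Put $\theta=1/(6\sqrt n)$, $S_0=I-\theta Q$, $b=\mathsf A_0S_0^{-1}$ and $C=0$. Then $\|b-\mathsf AS_0^{-1}\|\le2\gamma n^{2.5}$, and Lemma A.2 gives the conditioning promise.

Summing over the eigenvalues $\lambda$ of $Q$, and using $\operatorname{tr}Q=0$, we get
$$\langle Q,S_0^{-1}\rangle=\sum_\lambda\frac{\theta\lambda^2}{1-\theta\lambda}\ge\frac23\theta\,n(n-1)=\frac{\sqrt n(n-1)}9.$$
A valid output $X$ has $X_{jj}\le2+\epsilon$ and $\langle Q,X\rangle\ge\langle Q,S_0^{-1}\rangle-\epsilon n$. So Lemma 9.3 applies to $X/3$, and $|X_e|>3/n$ for $\Omega(n^2/\log^4n)$ pairs $e$.

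For each such $e$ and each $i$ with $f_i\ne e$, flipping $x_{i,e}$ changes $\langle A_i,X\rangle$ by more than $\gamma/n>2\epsilon$. Lemma 9.2 applies with $s=\Omega(mn^2/\log^4n)$.

**A reduction for Parts 2 and 3.** Suppose an optimal $X_*$ has trace at most $n$. Any valid dual output satisfies
$$\mathrm{OPT}-\epsilon n\le\langle C,X_*\rangle+\langle\mathsf A^*y-C,X_*\rangle=\langle b,y\rangle\le\mathrm{OPT}+\epsilon.$$
The vector $b$ will not depend on $x$. If every single flip changes $\mathrm{OPT}$ by more than $\epsilon(n+1)$, Lemma 9.2 therefore applies with $s=N$.

**Part 2.** Split $[m-1]$ into nearly equal halves $J$ and $J'$. For $i\in J$ and $l\in J'$, set
$$A_i=B_{f_i}+\gamma\sum_{l\in J'}x_{i,l}B_{f_l},\qquad A_l=B_{f_l},\qquad A_m=I/\sqrt n.$$
Let $b_i=0$, $b_l=\gamma$, $b_m=\sqrt n$ and $C=\sum_{i\in J}B_{f_i}$.

Then $C=\mathsf A^*y^\circ$ for $y_i^\circ=1$, $y_l^\circ=-\gamma\sum_ix_{i,l}$ and $y_m^\circ=0$. Lemma A.2 applies with $S_0=I$. Every feasible $X$ has trace $n$ and value
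$$\langle b,y^\circ\rangle=-\gamma^2\sum_{i,l}x_{i,l}.$$
A flip changes this by $2n^{-16}$, and $N=\Omega(m^2)$.

**Part 3.** Let $h=\lfloor n/2\rfloor$, and let $k$ be the largest integer with $k(k+1)/2\le m$. Then $h+k<n$. Put
$$u_1=(e_1+\dots+e_h)/\sqrt h,\qquad u_j=e_{h+j}\ \ (2\le j\le k),\qquad P=\sum_{j\le k}u_ju_j^\top.$$
The rows of $\mathsf A_0$ are the normalized matrices $u_ju_l^\top+u_lu_j^\top$ for $j\le l\le k$, starting with $u_1u_1^\top$. They are followed by $m-k(k+1)/2\le k$ of the normalized matrices $u_je_n^\top+e_nu_j^\top$.

All rows but the first vanish on the top-left $h\times h$ block. Add $\gamma\sum_{e\subseteq[h]}x_{i,e}B_e$ to row $i$ for each $i\ge2$. This gives $\mathsf A=\mathsf A_0+\mathsf E$ with $\|\mathsf E\|\le\gamma n^2$, and $N=\Omega(mn^2)$. Set $b=\mathsf A_0P$ and $C=\mathsf A_0^*\mathbf 1-(I-P)$.

Let $v_0=(P,\mathbf 1,I-P)$ and $\Phi(X,y,S)=(\mathsf AX-b,\ \mathsf A^*y-S-C,\ X\circ S)$. Then $\|\Phi(v_0)\|\le\gamma n^3$. By Lemma A.3 and $\|\mathsf E\|=o(1)$, the derivative $\mathcal J_0$ of $\Phi$ at $v_0$ has an inverse of norm $O(1)$. Therefore the map
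$$\Delta\mapsto-\mathcal J_0^{-1}\big(\Phi(v_0)+(0,0,\Delta X\circ\Delta S)\big)$$
sends a ball of radius $O(\gamma n^3)$ into itself. A fixed point, which exists by Brouwer's theorem, gives a zero $(X,y,S)=v_0+\Delta$ of $\Phi$.

From $X\circ S=0$ we get $(X+S)^2=(X-S)^2$. Since $X+S\succ0$, it follows that $X+S=|X-S|$. So $(X,S)$ is a $0$-pair and $(X,y,S)$ is optimal. It is within $o(1)$ of $v_0$, which gives $\kappa_N=O(1)$ and $\operatorname{tr}X\le n$.

It remains to expand the optimal value. We have $\mathsf A_0^*\Delta y=\Delta S-\mathsf E^*y$, so
$$\mathrm{OPT}-\langle b,\mathbf 1\rangle=\langle P,\Delta S\rangle-\langle\mathsf EP,y\rangle.$$
Since $P=X-\Delta X$ and $XS=0$, we have $\langle P,\Delta S\rangle=\operatorname{tr}(PSP)=\operatorname{tr}(\Delta X\,S\,\Delta X)$. Hence
$$\mathrm{OPT}=\langle b,\mathbf 1\rangle-\frac{\sqrt2\,\gamma}{h}\sum_{i,e}x_{i,e}+O(\gamma^2n^6).$$
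A flip changes $\mathrm{OPT}$ by at least $5n^{-9}-O(n^{-10})$. ∎

## A Well-conditioned instances

We first show that the hypothesis of [HJS+22b] implies ours.

**Lemma A.1.** *At a $\mu$-center with $\mu>0$, we have $\kappa_N\le8\kappa(\mathsf A)^2\kappa(S_*)$.*

*Proof.* Write $a=\kappa(\mathsf A)$ and $k=\kappa(S_*)$, and let bars denote normalization. Both $\bar X$ and $\bar S$ have spectrum in $[1/k,1]$, and $\bar X\bar S=I/k$.

The maps $\mathcal L_X:V\mapsto\bar X\circ V$ and $\mathcal L_S:V\mapsto\bar S\circ V$ commute. Their eigenvalues are $(x_i+x_j)/2$ and $(s_i+s_j)/2$, where $x_i,s_i$ are the eigenvalues of $\bar X,\bar S$ in a common basis. So $\mathcal W=\mathcal L_S^{-1}\mathcal L_X$ has spectrum in $[1/k,k]$, and $\mathcal L_S\mathcal L_X\succeq1/k$ by the AM–GM inequality. The map $\mathsf B=\bar{\mathsf A}\mathcal W^{1/2}$ has least singular value at least $1/(a\sqrt k)$.

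Suppose $\mathcal N(U,u,V)=(p,D,E)$ has norm at most $1$. Put $Y=(\mathcal L_S\mathcal L_X)^{-1/2}E+\mathcal W^{1/2}D$, so that $\|Y\|_F\le2\sqrt k$. Eliminating $V$ gives
$$\mathcal W^{-1/2}U=Y-\mathsf B^*u,\qquad\mathsf B\mathsf B^*u=\mathsf BY-p.$$
Hence $\|\mathsf B^*u\|_F\le\|Y\|_F+a\sqrt k\le3a\sqrt k$. It follows that $\|u\|\le3a^2k$, $\|V\|_F\le4ak$ and $\|U\|_F\le5ak$. ∎

The two families below are used in Section 9.

**Lemma A.2 (Straight central paths).** *Suppose the singular values of $\mathsf A$ lie in $[1/2,2]$ and $C=\mathsf A^*y^\circ$. Suppose also that some $S_0=\mathsf A^*y_0$ has spectrum in $[1/2,3/2]$ and satisfies $\|b-\mathsf AS_0^{-1}\|\le1/20$. Then a $\mu$-center exists for every $\mu>0$, and $\kappa(\mathsf A),\kappa(S),\kappa(H)=O(1)$ there.*

*Proof.* The function $\langle b,y\rangle-\log\det\mathsf A^*y$ is self-concordant. Its Hessian at $y_0$ is at least $I/9$, so its Newton decrement there is $\lambda\le3/20$.

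A self-concordant function with decrement $\lambda<1$ has a minimizer $y_1$ within local distance $\lambda/(1-\lambda)$ [Nes04, Theorems 4.1.11 and 4.1.13]. So $S_1=\mathsf A^*y_1$ satisfies $\frac23S_0\preceq S_1\preceq\frac43S_0$ and $\mathsf AS_1^{-1}=b$.

The $\mu$-center is $(S_1^{-1},\ y^\circ+\mu y_1,\ \mu S_1)$. Thus $\kappa(S)\le6$ and $\kappa(H)\le\kappa(\mathsf A)^2\kappa(S)^2\le24^2$. ∎

For an orthogonal projector $P\ne0,I$, split the symmetric matrices into blocks $\mathbb S_{11}\oplus\mathbb S_{12}\oplus\mathbb S_{22}$ according to the range and kernel of $P$.

**Lemma A.3 (Complementary projectors).** *Suppose the $A_i$ are an orthonormal basis of a space $L$ with $\mathbb S_{11}\subseteq L\subseteq\mathbb S_{11}\oplus\mathbb S_{12}$. Then the Newton operator at $X_*=P$, $S_*=I-P$ has an inverse of norm $O(1)$.*

*Proof.* Suppose $\mathcal J(U,u,V)=(p,D,E)$ has norm at most $1$. The first two equations bound the component of $U$ in $L$ and the component of $V$ in $L^\perp$. The third reads
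$$V_{11}=E_{11},\qquad U_{22}=E_{22},\qquad U_{12}+V_{12}=2E_{12}.$$
Together these bound both $U$ and $V$ on each of $\mathbb S_{11}$, $\mathbb S_{12}\cap L$, $\mathbb S_{12}\cap L^\perp$ and $\mathbb S_{22}$. Finally, $\|u\|\le\|V\|_F+1$. ∎

In this last family $b\ne0$ and $C\notin\mathrm{range}\,\mathsf A^*$. So $\kappa(S)\to\infty$ along the central path by Section 2, while $\kappa_N=O(1)$ at the optimum. The hypothesis of Theorem 8.2 is therefore strictly weaker than that of (1).
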